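# An Asymptotically Order-Optimal Stopping Rule for Gradient-Free Stochastic Approximation in Every Norm

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how many noisy function values are needed before a method such as SPSA can stop within distance $\beta$ of the minimizer, in a prescribed norm on $\mathbb R^n$, with error probability at most $\gamma\le1/32$. We give a stopping rule which uses no bound on curvature, smoothness, noise level or initial error. It is valid for every unimodal objective and every i.i.d. noise. Suppose that the objective is $C^3$ near its minimizer, with Hessian $H\succ0$, and that the noise has mean zero and finite variance $\sigma^2>0$. Then, for all small $\beta$, the rule stops with probability at least $0.9$ within an absolute constant times $n^2\sigma^2\Lambda(H)^4\beta^{-4}\log(1/\gamma)$ measurements, where $\Lambda(H)$ is defined by a covering problem. Under Gaussian noise, this is optimal up to an absolute constant at each such convex objective, even among rules which are valid only for convex functions. For $H=I$ and the $\ell_p$ norm with fixed $p\ne6$, the dependence on the dimension is $n^{2+4/\min\{p,6\}}$.**

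## I. INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA) [1] minimizes an unknown function $f$ of $n$ variables from its noisy values. It estimates the gradient from two measurements along a random direction. When $f$ is smooth and its Hessian $H$ at the minimizer $x^*$ is positive definite, suitable gains give an error of order $k^{-1/3}$ after $k$ iterations. Such a rate does not tell the user whether the run in progress has arrived.

Wada and Fujisaki [2] therefore asked for a stopping rule with a rigorous guarantee on the distance to $x^*$. They treated an exactly quadratic objective with known bounds on $H$ and known noise variance. They gave an iteration count, of order $\beta^{-3}$ in $\beta$, for the guarantee $\|x_k-x^*\|_2\le\alpha\|x_1-x^*\|_2+\beta$ with probability $1-\gamma$. This guarantee contains the unknown initial error, and it rests on a model which the user of a black box usually cannot vouch for.

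In this paper, we ask *how long we must measure if the data themselves have to show that the error is at most $\beta$.* At a smooth nondegenerate minimum of a convex function, under Gaussian noise and for small $\beta$, the answer is

$$T_*=\frac{n^2\sigma^2\Lambda(H)^4}{\beta^4}\log\frac1\gamma \tag{1}$$

up to an absolute constant, in every norm. The quantity $\Lambda(H)$ is defined in Section II. In the Euclidean norm, $\Lambda(H)^2$ has the order of $\operatorname{tr}H^{-1}$, so the cost at $H=I$ grows like $n^4$. In the maximum norm it grows like $n^{8/3}$. A single rule attains (1) without knowing $H$ or $\sigma$, and its guarantee requires neither convexity nor any moment of the noise. For the Euclidean norm, we also give a nonasymptotic test which needs the quadratic growth of $f$ to be known only within a factor of two.

Classical stopping rules for stochastic approximation are justified by limit theorems [3], [4] or by surrogate processes [5]. Recent finite-sample certificates use stochastic gradients [6] or a known Lipschitz constant [7]. The minimax theory of noisy convex optimization [8]–[10] concerns the objective value, which does not bound the distance unless a growth constant is known. Closest to our question are the confidence intervals of Farrell [11] for the zero of a monotone regression function, and of Cai, Chen and Zhu [12] for the minimizer of a convex function. Both are one-dimensional. We know of no earlier result which identifies the dependence on the dimension, the Hessian and the norm.

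Several ingredients have precedents. Comparing an unknown convex function with a model along segments toward its minimizer underlies the exploratory distributions of Bubeck and Eldan [13]. Quadratics with a hidden minimizer appear in a lower bound of Bakhtiari, Lattimore and Szepesvári [14]. Our change of measure is standard [15]. The quantity $\Lambda$ is a weak-type analogue of the $6$-summing norm, and Lemma 4 parallels Pietsch's domination theorem [16]. Symmetry is used for distribution-free confidence regions in [17], and the random start in Section V plays the same role as in the power method [18].

Section II states the rule and the main results. Sections III and IV prove the upper and lower bounds. Section V evaluates $\Lambda$ and gives the nonasymptotic test. Examples and conclusions follow in Sections VI and VII.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Consider the minimization of an unknown Borel function $f:\mathbb R^n\to\mathbb R$. A measurement at $x$ returns

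$$y=f(x)+\varepsilon,$$

where the noise terms are i.i.d. and independent of the randomization of the method. We call $f$ *unimodal* if it has a unique minimizer $x^*$ and

$$f((1-\lambda)x+\lambda x^*)\le f(x)\qquad(x\in\mathbb R^n,\ 0\le\lambda\le1).$$

Every convex function with a unique minimizer is unimodal. We call the problem *regular* if $f$ is unimodal and $C^3$ near $x^*$, the Hessian $H=\nabla^2f(x^*)$ is positive definite, and the noise has mean zero and variance $\sigma^2\in(0,\infty)$.

Fix a norm $\|\cdot\|$, a radius $\beta>0$ and a level $\gamma\in(0,1/32]$. A procedure chooses its measurement points sequentially. After $\tau\le\infty$ measurements, it stops and returns $\bar x$. It is *valid* for a given objective and noise law if

$$\mathsf P(\tau<\infty,\ \|\bar x-x^*\|>\beta)\le\gamma.$$

Below, $|\cdot|$ is the Euclidean norm, $Z$ is a standard Gaussian vector, and $C$ denotes absolute constants.

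**The covering problem.** A *cover* is a finite family of weights $c_i>0$ and vectors $v_i\ne0$, $i=1,\dots,M$, such that

$$\sum_{i=1}^M c_i\,\mathbf 1\{v_i^{\mathrm T}d>1\}\ge1\qquad\text{whenever }\|d\|\ge1.$$

Define its cost $J$ and the optimal value $\Lambda$ by

$$J(H)=\sum_{i=1}^M c_i\,(v_i^{\mathrm T}H^{-1}v_i)^3,\qquad \Lambda(H)^6=\inf_{\text{covers}}J(H).\tag{2}$$

Covers exist because the unit sphere is compact. Also $\Lambda(H)>0$, since $v^{\mathrm T}d>1$ implies $v^{\mathrm T}H^{-1}v>1/(d^{\mathrm T}Hd)$.

If $H'\preceq tH$, then $J(H)\le t^3J(H')$ for every cover, so $\Lambda$ is continuous. Fix a sequence of covers which contains, for each rational $H\succ0$, a cover with $J(H)\le\frac32\Lambda(H)^6$. For every $\hat H\succ0$, this sequence then contains a cover with $J(\hat H)<2\Lambda(\hat H)^6$.

**The pilot.** The stopping rule supervises an optimization method, called the pilot, which does not depend on $\beta$. In round $j=1,2,\dots$, the pilot takes at most $2^j$ measurements. From its own measurements, it reports a candidate $\hat x_j$, a matrix $\hat H_j\succ0$ and a number $\hat\sigma_j>0$. We call it *consistent* if, almost surely,

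$$2^{j/4}(\hat x_j-x^*)\to0,\qquad \hat H_j\to H,\qquad\hat\sigma_j\to\sigma.\tag{3}$$

The required exponent $1/4$ is smaller than the usual exponent $1/3$ of SPSA. Lemma 6 in the Appendix gives one pilot which is consistent for every regular problem.

**The check.** A *comparison of size $m$ at $x$* is the average of $m$ new measurements at $x$ minus the average of $m$ new measurements at the candidate $\hat x$. It equals $f(x)-f(\hat x)$ plus a symmetric random variable whose law does not depend on $x$.

Given a report $(\hat x,\hat H,\hat\sigma)$, a radius $b$ and a level $\gamma'$, take the first cover in the sequence with $J(\hat H)<2\Lambda(\hat H)^6$. Put

$$\hat\Lambda=J(\hat H)^{1/6},\quad A=\frac b{\hat\Lambda}\hat H^{-1/2},\quad h=\frac{b^2}{2\hat\Lambda^2},\quad L=48\log\frac1{\gamma'},$$

$$a_i=\frac{\hat\Lambda}{|\hat H^{-1/2}v_i|},\qquad u_i=\frac{\hat H^{-1/2}v_i}{|\hat H^{-1/2}v_i|}\qquad(1\le i\le M).$$

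Add an index $0$ with $c_0=a_0=1$ and $u_0=0$. For $0\le i\le M$, let

$$\delta_i=\frac{a_i^3}{2^{14}n},\qquad m_i=\left\lceil\frac{80\hat\sigma^2}{h^2\delta_i^2}\right\rceil,\qquad\text{and set}\qquad \hat T=L\sum_{i=0}^Mc_im_i.$$

The check has three steps.

1. Independently for each $i$, draw a Poisson number, with mean $Lc_i$, of independent points
$$X=\frac{a_i}4u_i+\frac{a_i}{16\sqrt n}Z.\tag{4}$$
Discard those with $|X|>a_i$.
2. For each remaining point in turn, repeat comparisons $Y$ of size $m_i$ at $\hat x+AX$. Score $+1$ if $\big|Y/h-|X|^2\big|\le\delta_i$, and $-2$ otherwise. The point is *cleared* when its total score reaches $1$.
3. The check is *passed* when all remaining points are cleared.

**The stopping rule.** Start with $k=1$. After round $j$ of the pilot, compute $\hat T$ for $b=2^{1-k}\beta$ and $\gamma'=2^{-k}\gamma$. If $100\hat T>2^j$, go to the next round. Otherwise, run the check for at most $2^j$ measurements. If it is passed, stop and return $\hat x_j$. If it is not, increase $k$ by one and go to the next round.

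We now state the main results. The count $\tau$ includes the measurements of the pilot.

*Theorem 1:* (a) With any pilot, the rule is valid for every unimodal $f$, every noise law and every $\beta>0$.

(b) If the problem is regular and the pilot is consistent, then $\tau<\infty$ almost surely. Moreover, for all sufficiently small $\beta$,

$$\mathsf P(\tau\le CT_*)\ge0.9.$$

*Theorem 2:* Let the noise be $N(0,\sigma^2)$ with $\sigma>0$. Let $f$ be convex and $C^2$ near its minimizer, with $H\succ0$. The following holds for all sufficiently small $\beta$, and for all $\beta>0$ if $f$ is quadratic. If a procedure is valid for every convex function with a unique minimizer, and $\mathsf P(\tau\le T)\ge1/2$ at $f$, then

$$T\ge T_*/C.$$

The constants do not depend on $n$, $f$ or the norm, although the thresholds for $\beta$ do. The procedure in Theorem 2 may be designed for the particular $f$.

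*Corollary 1:* Let $\|\cdot\|$ be the $\ell_p$ norm, and put $w_i=\sqrt{(H^{-1})_{ii}}$. Up to factors depending only on $p$,

$$\Lambda(H)\asymp\begin{cases}\|w\|_p,&1\le p<6,\ H\text{ arbitrary},\\ \|w\|_6,&6<p\le\infty,\ H\text{ diagonal}.\end{cases}$$

In particular, $T_*\asymp n^2\sigma^2(\operatorname{tr}H^{-1})^2\beta^{-4}\log(1/\gamma)$ in the Euclidean norm.

## III. PROOF OF THEOREM 1

Consider one check, conditionally on its inputs, and write

$$F(z)=\frac{f(\hat x+Az)-f(\hat x)}h,\qquad\theta=A^{-1}(x^*-\hat x).$$

The check compares $F(z)$ with $|z|^2$. Call the index $0$ *active* if $|\theta|>\sqrt n$. Call $i\ge1$ active if $|\theta|\le\sqrt n$ and $u_i^{\mathrm T}\theta>a_i$. We first show that an active index exposes a misfit.

*Lemma 1:* Let $f$ be unimodal and let $i$ be active. With probability at least $1/16$, the point (4) lies in

$$\mathcal M=\{z:|z|\le a_i,\ \big|F(z)-|z|^2\big|>\delta_i\}.$$

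*Proof:* Drop the subscript $i$, and put

$$s=\frac a{16\sqrt n},\quad R=\max\{|\theta|,\sqrt n\},\quad\lambda=\frac s{16R},\quad X'=(1-\lambda)X+\lambda\theta.$$

Since the index is active, $a\le\sqrt n$ and $|\theta-au/4|\le|\theta|\le R$. In particular, $\lambda\le1/(256\sqrt n)$. The relative entropy of the Gaussian law of $X'$ with respect to that of $X$ is

$$\frac n2\left[(1-\lambda)^2-1-2\log(1-\lambda)\right]+\frac{\lambda^2|\theta-au/4|^2}{2s^2}\le\frac32n\lambda^2+\frac1{512}<\frac1{256}.$$

By Pinsker's inequality, the total variation distance between these laws is less than $0.05$.

Let $E=\{Z^{\mathrm T}\theta\ge|\theta|/2,\ |Z|^2\le4n\}$. Symmetry and Markov's inequality give $\mathsf P(E)\ge0.308-1/8>0.18$. On $E$, we have $|X|\le3a/8$ and $|X'|\le|X|+s/16\le a$. We also have

$$X^{\mathrm T}(\theta-X)>\frac{a^2R}{64\sqrt n}=\frac\delta\lambda.\tag{5}$$

For $i\ge1$, this follows from $X^{\mathrm T}\theta>a^2/4$ and $|X|^2\le9a^2/64$. For $i=0$, it follows from $X^{\mathrm T}\theta\ge R/(32\sqrt n)$, $|X|^2\le1/64$ and $R>\sqrt n$.

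By (5), $|X'|^2>|X|^2+2\delta$ on $E$. Unimodality gives $F(X')\le F(X)$. Hence, on $E$, at least one of $X$ and $X'$ belongs to $\mathcal M$. Therefore

$$0.18\le\mathsf P(X\in\mathcal M)+\mathsf P(X'\in\mathcal M)\le2\,\mathsf P(X\in\mathcal M)+0.05,$$

which proves the lemma. ■

*Lemma 2:* Let $f$ be unimodal and $\|\hat x-x^*\|>b$. For any noise law, the probability that the check is ever passed is at most $\gamma'$.

*Proof:* For $d=(x^*-\hat x)/b$ and $i\ge1$, we have $v_i^{\mathrm T}d=u_i^{\mathrm T}\theta/a_i$. Since $\|d\|>1$ and $c_0=1$, the active indices have total weight at least $1$.

At a point of $\mathcal M$, a positive score requires the comparison noise to be nonzero and opposite in sign to the misfit. By symmetry, this has probability at most $1/2$. Let $S$ be the running score. Since $\frac12\cdot\frac32+\frac12\cdot\frac49<1$, the process $(3/2)^S$ is a supermartingale. The point is thus cleared with probability at most $2/3$.

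We may give each point its own independent noise sequence without changing the law of the check. By Lemma 1, each point of an active index is retained and never cleared with probability at least $1/48$. By Poisson thinning, the probability that there is no such point is at most $e^{-L/48}=\gamma'$. ■

*Lemma 3:* Suppose that $\sigma^2\le2\hat\sigma^2$, and that $\big|F(z)-|z|^2\big|\le\delta_i/2$ for all $i$ and all $|z|\le a_i$. Then the check is passed within $100\hat T$ measurements with probability at least $0.95$.

*Proof:* By Chebyshev's inequality, a negative score has probability at most $8\sigma^2/(m_ih^2\delta_i^2)\le1/5$. The mean score is therefore at least $2/5$. By Wald's identity, a point needs at most $5/2$ comparisons, or $5m_i$ measurements, on average. The expected total is at most $5\hat T$, and Markov's inequality completes the proof. ■

We now prove Theorem 1. By Lemma 2, the $k$-th check causes a wrong stop with probability at most $2^{-k}\gamma$. Summation gives (a).

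For (b), note that $\sum_{i=0}^Mc_ia_i^{-6}=2$. With $C_1=640\cdot2^{28}$, this gives

$$0\le\hat T-C_1Ln^2\hat\sigma^2\hat\Lambda^4b^{-4}\le L\sum_{i=0}^Mc_i.\tag{6}$$

We may feed the pilot and the checks from independent noise sequences. Condition on a sequence of reports which satisfies (3). Any cover with $J(H)<2\Lambda(H)^6$ is eligible for all large $j$, so only finitely many covers are ever selected. Consequently, the numbers $\hat\sigma,\hat\Lambda,a_i,c_i,\delta_i$ of all rounds lie in a compact subset of $(0,\infty)$.

By (6), a check of radius $b$ can be run in round $j$ only if $2^jb^4$ exceeds a fixed positive number. Hence, as $b\to0$, we have $j\to\infty$ and $|\hat x_j-x^*|=o(b)$. Taylor's formula at $x^*$ then gives $F(z)\to|z|^2$ uniformly on bounded sets. Thus there is $b_0>0$ such that Lemma 3 applies to every check which is run with $b\le b_0$.

For fixed $k$, the quantity $\hat T$ is bounded in $j$. Hence, unless the rule has stopped, it reaches its $k$-th check. Since the radii tend to zero, the rule stops almost surely.

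Finally, let $j_1$ be the round of the first check. As $\beta\to0$, we have $j_1\to\infty$. No check was run in round $j_1-1$, so $2^{j_1-1}$ is less than $100$ times the value of $\hat T$ in that round. By (3), (6) and $\hat\Lambda^6<2\Lambda(\hat H)^6$, we obtain $2^{j_1}\le CT_*$ for small $\beta$.

If the first check is passed, then $\tau\le3\cdot2^{j_1}$. This happens with conditional probability at least $0.95$ once $\beta\le b_0$. Fatou's lemma yields $\liminf_{\beta\to0}\mathsf P(\tau\le3CT_*)\ge0.95$, which proves (b). ■

## IV. PROOF OF THEOREM 2

We construct convex functions which are hard to distinguish from $f$ but have a distant minimizer. The dual of (2) tells us where to put it. Write $\Lambda=\Lambda(H)$.

*Lemma 4:* There is a random vector $d$ with $\|d\|=1$ such that

$$\mathsf P(v^{\mathrm T}d>1)\le\Lambda^{-6}(v^{\mathrm T}H^{-1}v)^3\qquad\text{for all }v.\tag{7}$$

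*Proof:* Let $\Pi$ be a probability measure on $\{\|d\|=1\}$, and let $\nu$ be a finitely supported probability measure on $\mathbb R^n\setminus\{0\}$. Put

$$\Psi(\Pi,\nu)=\sum_v\nu(v)\frac{\Pi(v^{\mathrm T}d>1)}{(v^{\mathrm T}H^{-1}v)^3}.$$

If $m=\inf_\Pi\Psi(\Pi,\nu)>0$, then the weights $\nu(v)/[m(v^{\mathrm T}H^{-1}v)^3]$ form a cover of cost $1/m$. Thus $m\le\Lambda^{-6}$ for every $\nu$.

The function $\Psi$ is affine in each argument. It is weakly lower semicontinuous in $\Pi$ because the half-spaces are open, and the set of all $\Pi$ is weakly compact. Lemma 7 gives a measure $\Pi$ with $\sup_\nu\Psi(\Pi,\nu)\le\Lambda^{-6}$, which implies (7). ■

Let $Q(z)=|z|^2/2$. In the next lemma, each tangent plane of $Q$ is tilted about a fixed hyperplane until its value at $\theta$ is at most $-1$.

*Lemma 5:* Let $\ell$ be a linear function with $\ell(\theta)=1$. Put $q(z)=1+z^{\mathrm T}\theta-Q(z)$ and

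$$g(z)=\sup_{p\in\mathbb R^n}\{p^{\mathrm T}z-Q(p)-\ell(z)\,q(p)_+\}.$$

Then $g$ is finite and convex, $g(\theta)\le-1$, and

$$|g(z)-Q(z)|\le|\ell(z)|\,\big(q(z)+|\ell(z)|(1+Q(\theta))\big)_+.\tag{8}$$

*Proof:* The function $g$ is a supremum of affine functions, and it is finite because $q_+$ is bounded. At $z=\theta$, the expression in braces equals $q(p)-1-q(p)_+\le-1$. Next,

$$g(z)-Q(z)=\sup_p\{-Q(p-z)-\ell(z)q(p)_+\}.$$

If $\ell(z)\ge0$, this lies between $-\ell(z)q(z)_+$ and $0$. If $\ell(z)=-l<0$, we use $q(p)=1+Q(\theta)-Q(p-\theta)$ and

$$\min_p\{Q(p-z)+lQ(p-\theta)\}=\frac l{1+l}Q(z-\theta).$$

These give $g(z)-Q(z)=\frac l{1+l}\big(q(z)+l(1+Q(\theta))\big)_+$. In both cases, (8) follows. ■

We now prove Theorem 2 in four steps.

*Choice of the minimizer:* Put

$$A=\frac{3\beta}\Lambda H^{-1/2},\qquad h=\frac{9\beta^2}{\Lambda^2},\qquad F(z)=\frac{f(x^*+Az)-f(x^*)}h.$$

Take $d$ from Lemma 4 and let $\theta_0=\Lambda H^{1/2}d$. Then $\|A\theta_0\|=3\beta$ and

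$$\mathsf P(u^{\mathrm T}\theta_0>t)\le t^{-6}\qquad(|u|=1,\ t>0).\tag{9}$$

Hence $\mathsf E|\theta_0|^2\le n\int_0^\infty2t\min\{1,2t^{-6}\}\,\mathrm dt\le2n$.

Let $G$ be an independent, uniformly distributed element of $\{-1,1\}^n$. Define

$$\theta=\theta_0+4G,\qquad\mathcal G=\{|\theta_0|\le2\sqrt n,\ \|A\theta\|\ge3\beta\}.$$

At least one of the two vectors $A(\theta_0\pm4G)$ has norm at least $3\beta$. Together with Markov's inequality, this gives $\mathsf P(\mathcal G)\ge1/4$. On $\mathcal G$, we have $G^{\mathrm T}\theta\ge2n$ and $Q(\theta)\le18n$. There we define $g$ by Lemma 5 with $\ell(z)=G^{\mathrm T}z/G^{\mathrm T}\theta$.

*Size of the perturbation:* Fix $z=au$ with $a\ge0$ and $|u|=1$. Put $U=(u^{\mathrm T}\theta_0)_+$ and $N=|u^{\mathrm T}G|$. On $\mathcal G$, we have $|\ell(z)|\le aN/(2n)$, so (8) gives

$$|g(z)-Q(z)|\le\frac{aN}{2n}\left(1+a(U+14N)-\frac{a^2}2\right)_+.\tag{10}$$

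The variables $U$ and $N$ are independent, with $\mathsf EU^2\le2$, $\mathsf EN^2=1$ and $\mathsf EN^8\le105$. For $a\le2$, the right side of (10) thus has second moment at most $C/n^2$.

For $a>2$, the right side of (10) is at most

$$\frac{a^2N}{2n}\left(U+14N-\frac a4\right)_+\le\frac{a^2N}{2n}\left[\Big(U-\frac a8\Big)_++\Big(14N-\frac a8\Big)_+\right].\tag{11}$$

By (9), $\mathsf E(U-t)_+^2\le\int_t^\infty2(r-t)r^{-6}\,\mathrm dr=t^{-4}/10$. Also, $(14N-t)_+^2\le(14N)^6t^{-4}$. With $t=a/8$, these factors cancel the factor $a^4$ in the square of (11). We conclude that

$$\sup_z\mathsf E\big[(g(z)-Q(z))^2\,\mathbf 1_{\mathcal G}\big]\le\frac C{n^2}.\tag{12}$$

On $\mathcal G$, we also have $U+14N\le16\sqrt n$. By the left side of (11), $g=Q$ outside the ball $|z|\le64\sqrt n$.

*Transfer to $f$:* Let $\iota=1/(40n)$. For small $\beta$, and for every $\beta$ if $f$ is quadratic,

$$(1-\iota)I\preceq\nabla^2F(z)\preceq(1+\iota)I\qquad(|z|<65\sqrt n).$$

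Put $\tilde g=F+(1-\iota)(g-Q)$. In this ball, $\tilde g$ is the sum of the convex functions $F-(1-\iota)Q$ and $(1-\iota)g$. Outside the smaller ball, it equals $F$. It is therefore locally convex, and hence convex. Furthermore,

$$\tilde g(\theta)\le2\iota Q(\theta)-(1-\iota)<0.$$

The function $F$ is nonnegative and grows at least linearly. We can thus choose $\iota'>0$ such that $\tilde g(\theta)+\iota'|z-\theta|\le F(z)$ for all $z$. Then

$$\tilde F(z)=\max\{\tilde g(z),\ \tilde g(\theta)+\iota'|z-\theta|\}$$

is convex and has the unique minimizer $\theta$. Since $\tilde g\le\tilde F\le\max\{\tilde g,F\}$, we have $|\tilde F-F|\le|g-Q|$. Define $\tilde f(x^*+Az)=f(x^*)+h\tilde F(z)$. Its minimizer is at distance at least $3\beta$ from $x^*$.

*Change of measure:* The event $\{\tau\le T,\ \|\bar x-x^*\|\le\beta\}$ has probability at least $15/32$ under $f$, and at most $\gamma$ under $\tilde f$. Let $x^*+Az_k$ be the $k$-th measurement point. The data processing inequality and the chain rule for relative entropy give

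$$\frac{h^2}{2\sigma^2}\,\mathsf E_f\sum_{k\le\min\{\tau,T\}}(g(z_k)-Q(z_k))^2\ge\frac{15}{32}\log\frac1\gamma-\log2\ge\frac14\log\frac1\gamma.$$

This holds for each realization of $(\theta_0,G)$ in $\mathcal G$. The law of the run under $f$ does not depend on that realization. Multiplying by $\mathbf 1_{\mathcal G}$, averaging and using (12), we obtain

$$\frac{CTh^2}{2\sigma^2n^2}\ge\frac1{16}\log\frac1\gamma.$$

Since $h=9\beta^2/\Lambda^2$, this proves Theorem 2. ■

## V. SOME REMARKS

We first evaluate $\Lambda$. The change at $p=6$ reflects the sixth-power tail in (9).

*Proof of Corollary 1:* The vector $d$ of Lemma 4 satisfies

$$\mathsf P(|d_i|>t)\le2\left(\frac{w_i}{\Lambda t}\right)^6.\tag{13}$$

Let $p<6$. Integration gives $\mathsf E|d_i|^p\le C_p(w_i/\Lambda)^p$. Since $\sum_i|d_i|^p=1$, we get $\Lambda^p\le C_p\|w\|_p^p$.

For the reverse bound, let $D=H^{-1/2}Z$. The variable $\|D\|_p^p$ has mean $\|w\|_p^p\,\mathsf E|Z_1|^p$ and second moment at most $\|w\|_p^{2p}\,\mathsf E|Z_1|^{2p}$. By the Paley–Zygmund inequality, $\mathsf P(\|D\|_p\ge\kappa\|w\|_p)\ge\kappa$ for some $\kappa=\kappa(p)>0$. Every cover therefore satisfies

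$$\kappa\le\sum_ic_i\,\mathsf P(v_i^{\mathrm T}D>\kappa\|w\|_p)\le15\,(\kappa\|w\|_p)^{-6}J(H).$$

Now let $6<p<\infty$. Since $|d_i|\le1$, integrating (13) against $pt^{p-1}$ over $[0,1]$ gives $\Lambda^6\le\frac{2p}{p-6}\|w\|_6^6$. For $p=\infty$, summing (13) and letting $t\uparrow1$ gives $\Lambda^6\le2\|w\|_6^6$.

For the reverse bound, put mass $w_i^6$ on the $i$-th coordinate vector and on its negative. If $H$ is diagonal, the half-space $\{v^{\mathrm T}d>1\}$ has mass at most $\sum_i(w_iv^{(i)})^6\le(v^{\mathrm T}H^{-1}v)^3$, where $v^{(i)}$ are the coordinates of $v$. Every cover thus costs at least the total mass $2\|w\|_6^6$. ■

Secondly, we compare stopping with convergence. SPSA reaches accuracy $\beta$ in order $\beta^{-3}$ measurements, and the count in [2] has the same order. By Theorem 2, a rule which is valid for all convex objectives needs order $\beta^{-4}$, even when the objective happens to be quadratic. The shorter count is thus made possible by prior knowledge of the model.

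Thirdly, the check of Section II needs an accurate local model, which is why Theorem 1(b) is asymptotic. In the Euclidean norm, a simultaneous perturbation recursion works with a rough model at every $\beta$.

*Theorem 3:* Given $\hat x$, $\hat H\succ0$, $\hat\sigma>0$, $\beta$ and $\gamma$, put $V=\operatorname{tr}\hat H^{-1}$. There is a test which uses at most

$$Cn^2\left(\frac{\hat\sigma^2V^2}{\beta^4}+\log(2n)\right)\log\frac1\gamma$$

measurements and has the following properties.

(a) If $f$ is unimodal and $|\hat x-x^*|>\beta$, it accepts with probability at most $\gamma$, for any noise law.

(b) It accepts with probability at least $1-\gamma$ if the noise variance is at most $\hat\sigma^2$, $f(\hat x)-f(x^*)\le10^{-9}\beta^2/V$, and

$$\tfrac14d^{\mathrm T}\hat Hd\le f(x^*+d)-f(x^*)\le\tfrac12d^{\mathrm T}\hat Hd\qquad\text{for all }d.$$

With $\hat H=I$, the last condition includes the class $I/2\preceq H\preceq I$ of [2]. Testing a sequence of SPSA iterates, the $j$-th at level $\gamma/(2j^2)$, gives a valid stopping rule with no initial error term.

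*Proof:* Set

$$\alpha=\frac\beta{12000\sqrt V},\quad\eta=\frac{10^{-6}}{n^2},\quad\rho=1-\frac\eta{20},\quad s_k=\rho^{-k/4},\quad K=\left\lceil\frac{20}\eta\log(2500n)\right\rceil.$$

One run starts from $e_0\sim N(0,\hat H^{-1}/V+I/n)$. At step $k=0,\dots,K-1$, let $\mu_k=25e_k/|e_k|$, with $\mu_k=0$ if $e_k=0$. Independently draw $Z$, $t$ uniform on $[0,1]$, and $r$ uniform on $[1,2]$. Make a comparison $Y$ of size $\lceil\hat\sigma^2(\alpha s_k)^{-4}\rceil$ at

$$\hat x+\alpha s_k\hat H^{-1/2}(t\mu_k+rZ/\sqrt n).$$

Then update

$$\hat g_k=\frac{\sqrt n}r\,\mathbf 1\{Y>52\alpha^2s_k^2\}\,Z,\qquad e_{k+1}=e_k-\eta|e_k|\hat g_k.$$

The run succeeds if $|e_k|\le5\rho^{k/2}$ for all $k\le K$. It uses at most $2K+40\hat\sigma^2/(\eta\alpha^4)$ measurements.

The test makes $\lceil50\log(1/\gamma)\rceil$ independent runs and accepts if at least $80\%$ succeed. By Hoeffding's inequality, it suffices to show that one run succeeds with probability at most $0.7$ in (a), and at least $0.9$ in (b).

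Let $\theta=\hat H^{1/2}(x^*-\hat x)/\alpha$. Let $P(v,r)$ be the probability of $\{Y>52\alpha^2s_k^2\}$ when $r$ is fixed and $t\mu_k$ is replaced by $v$. This is a Gaussian convolution of a function with values in $[0,1]$, so it is smooth. Differentiating the Gaussian density shows that the conditional mean of $\hat g_k$ given the past is

$$g_k=\int_0^1\!\!\int_1^2\nabla_vP(t\mu_k,r)\,\mathrm dr\,\mathrm dt.\tag{14}$$

*Case (a):* The probability of exceeding the threshold is nondecreasing in the value of $f$. Unimodality therefore gives

$$P((1-\lambda)v+\lambda\theta/s_k,\ (1-\lambda)r)\le P(v,r).$$

Differentiate at $\lambda=0$, insert the result in (14), and integrate by parts. Since $0\le P\le1$,

$$g_k^{\mathrm T}\theta\le s_k\int_0^1\!\!\int_1^2(t\partial_t+r\partial_r)[P(t\mu_k,r)]\,\mathrm dr\,\mathrm dt\le3s_k.\tag{15}$$

The variable $e_0^{\mathrm T}\theta$ is centered Gaussian, with standard deviation $\omega\ge\max\{12000,|\theta|/\sqrt n\}$. Define the martingale sum

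$$\Xi=\sum_{k<K}\eta|e_k|\,\mathbf 1\{|e_k|\le5\rho^{k/2}\}\,(\hat g_k-g_k)^{\mathrm T}\theta.$$

We have $\mathsf E\Xi^2\le25\eta^2n|\theta|^2\sum_k\rho^k\le5\cdot10^{-4}\omega^2$, so $\mathsf P(\Xi>0.1\omega)\le0.05$. On success, the recursion and (15) give

$$e_0^{\mathrm T}\theta\le|e_K||\theta|+15\eta\sum_k\rho^{k/4}+\Xi\le0.1\omega+1200+\Xi\le0.2\omega+\Xi.$$

The success probability is thus at most $\mathsf P(Z_1\le0.3)+0.05<0.7$.

*Case (b):* Here $f(\hat x)-f(x^*)\le\alpha^2/4$, so $|\theta|\le1$. The event $|Z|\le4\sqrt n$ has probability at least $15/16$. On it, the noise-free value of $Y/(\alpha s_k)^2$ is at most $9^2/2$ when $t=0$. It is at least $(16^2-1)/4$ when $t=1$ and $e_k\ne0$.

Both bounds differ from $52$ by more than $11$, and the noise in $Y/(\alpha s_k)^2$ has variance at most $2$. For $e_k\ne0$, Chebyshev's inequality yields $P(0,r)\le1/8$ and $P(\mu_k,r)\ge7/8$. By (14),

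$$g_k^{\mathrm T}\mu_k=\int_1^2[P(\mu_k,r)-P(0,r)]\,\mathrm dr\ge\frac34.$$

Hence $g_k^{\mathrm T}e_k\ge0.03|e_k|$, and

$$\mathsf E\big[|e_{k+1}|^2\mid\text{past}\big]\le(1-0.06\eta+\eta^2n^2)|e_k|^2\le\rho|e_k|^2.$$

Thus $\rho^{-k}|e_k|^2$ is a nonnegative supermartingale with initial mean $2$. It ever exceeds $25$ with probability at most $0.08$. ■

## VI. NUMERICAL EXAMPLES

We evaluate the formula (1), without the absolute constants of the theorems. For $H=I$, Corollary 1 gives the following orders.

| Norm | $\ell_1$ | $\ell_2$ | $\ell_4$ | $\ell_p$, $6<p\le\infty$ |
|---|---|---|---|---|
| $T_*\beta^4/(\sigma^2\log(1/\gamma))$ | $n^6$ | $n^4$ | $n^3$ | $n^{8/3}$ |

For the maximum norm, the proof of Corollary 1 gives $\Lambda(I)^6=2n$ exactly. Take the values $n=4$, $\sigma=0.025$ and $\gamma=0.01$ used in [2]. Then $T_*\approx1.8\times10^3$ for $\beta=0.1$, and $T_*\approx1.8\times10^7$ for $\beta=0.01$. Raising the dimension to $n=32$ multiplies both numbers by $256$.

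The choice of norm matters. If each parameter only has to be within $\beta$ of its optimal value, certifying a Euclidean ball of radius $\beta$ wastes a factor of order $n^{4/3}$.

## VII. CONCLUDING REMARKS

We have given a stopping rule which is valid for every unimodal objective and every i.i.d. noise. At smooth nondegenerate minima of convex functions, under Gaussian noise and for small $\beta$, its stopping time is optimal up to an absolute constant in every norm.

The results count measurements only. The constants are large, and we have not addressed the computation of good covers for a general norm. It remains open whether a rough model, as in Theorem 3, suffices to attain (1) in every norm.

## APPENDIX

*Lemma 6:* There is a single pilot which is consistent for every regular problem.

*Proof:* The following construction is chosen for its short proof and is not efficient in $n$. In round $j$, put $s=2^{-j/6}$ and proceed as follows.

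1. Measure once at the origin. Let $\hat\sigma_j^2$ be the sample variance of these measurements over all rounds so far.
2. Find a point of $j^{-1}\mathbb Z^n\cap[-j,j]^n$ with the smallest estimated value.
3. At this point, form a symmetric matrix $\hat H_j$ by central second differences with step $s$.
4. Starting there, make $j$ steps $x\leftarrow x-\hat H_j^{-1}\hat g(x)$, where $\hat g$ is the central difference gradient with step $s$. Report the last point as $\hat x_j$.

Steps 2–4 need at most $P_j=(2j^2+1)^n+4n^2+2nj$ function values. Estimate each by the average of $\lfloor2^{j-1}/P_j\rfloor$ new measurements. If this number is zero, report $\hat x_j=0$ and $\hat H_j=I$. Replace $\hat H_j$ by $I$ if it is not positive definite, and replace $\hat\sigma_j$ by $1$ if it is zero or undefined.

The strong law gives $\hat\sigma_j\to\sigma$. Since $P_j$ is polynomial in $j$, Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely, all averages in all late rounds have error at most $2^{-0.45j}$.

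Unimodality and $H\succ0$ imply $\inf_{|x-x^*|\ge r}f(x)>f(x^*)$ for every $r>0$. The point of Step 2 therefore tends to $x^*$. The error of the second differences is $O(s+2^{-0.45j}s^{-2})=o(1)$, so $\hat H_j\to H$.

Near $x^*$, the gradient error is $O(s^2+2^{-0.45j}s^{-1})=O(2^{-0.28j})$. For large $j$, the map $x\mapsto x-\hat H_j^{-1}\nabla f(x)$ at least halves the distance to $x^*$ on a fixed ball around $x^*$. Thus

$$|\hat x_j-x^*|=O(2^{-j}+2^{-0.28j})=o(2^{-j/4}),$$

which proves (3). ■

*Lemma 7 (Minimax theorem [19]):* Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a nonempty convex set. Suppose that $\Psi:\mathcal X\times\mathcal Y\to\mathbb R$ is convex and lower semicontinuous in its first argument, and concave in its second. Then

$$\min_{x\in\mathcal X}\sup_{y\in\mathcal Y}\Psi(x,y)=\sup_{y\in\mathcal Y}\min_{x\in\mathcal X}\Psi(x,y).$$
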